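# An explicit smooth exact penalty function for the finite minimax problem without linear independence

Claude

*Autonomous unpublished manuscript*

We study the minimization of the maximum of $m$ twice continuously differentiable functions, assuming only that one level set, at a level above the optimal value, is compact. We construct a function of the original variables and of $2m$ auxiliary variables. Its evaluation requires function values and gradients at two points, at most three linear systems of order $m$, and no optimization subproblem. For all small values of a parameter, this function is continuously differentiable around one of its level sets, which is compact. Its stationary points in that set correspond exactly to critical points of the max function with their multipliers, and its global minimizers correspond exactly to the global solutions. A critical point in the given level set is a local solution if and only if each of its multipliers yields a local minimizer of the new function. We also give a globally convergent algorithm which, under quadratic growth, ultimately accepts the steps of a superlinearly convergent local method.

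*Key words:* Minimax problems, exact penalty functions, degenerate problems, unconstrained optimization.

## 1. Introduction

Chebyshev approximation and the solution of systems of equations or inequalities are typical sources of the finite minimax problem

$$\min_{x\in\mathbb R^n}\phi(x),\qquad \phi(x):=\max_{1\le i\le m}f_i(x),\tag{1}$$

in which the $f_i$ are twice continuously differentiable. We ask whether (1) can be replaced by a single unconstrained minimization of a continuously differentiable function given by an explicit formula.

Di Pillo, Grippo and Lucidi [3] showed that this is possible if $\phi$ has a compact level set and if, at every point of that set, the vectors

$$\begin{pmatrix}\nabla f_i(x)\\-1\end{pmatrix},\qquad i\in I_A(x):=\{i: f_i(x)=\phi(x)\},\tag{2}$$

are linearly independent. The approach was extended to generalized minimax problems in [4]. The independence condition is restrictive. It fails whenever more than $n+1$ functions are active, and also at every zero of $\max_j|g_j|$ when there are at least two functions $g_j$. The test problems Hald–Madsen 1 and Maxl are of the latter kind, and for both of them [3] reports a breakdown in the computation of the multipliers near the solution.

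Nondegeneracy conditions also underlie the differentiable exact penalty functions of nonlinear programming [5, 7, 11, 13, 16] and the constraint dissolving functions of [19, 20]. In [7] rank deficiency is handled by a regularization parameter, which is driven to zero through a sequence of minimizations.

The constructions that need no such condition give up something else. Smooth approximations of $\phi$ [1, 21] are not exact. The penalty function of Huyer and Neumaier [15], adapted to minimax problems in [17], is in general not differentiable at the solutions. The Moreau envelope of a weakly convex max function is smooth and exact [6], but each of its values is the optimal value of another nonlinear minimax problem.

Here we construct a function $P$ that is explicit, continuously differentiable and exact, with no assumption on the vectors (2). To our knowledge, no earlier function combines these properties. Under the level set assumption alone, and for small values of the parameter, we obtain the counterparts of the results of [3] on compactness, stationary points and global minimizers (Theorems 2.6, 3.1, 3.5 and 4.1 there). We also characterize local solutions. The conclusion of [3, Theorem 4.2], that a local minimizer of the penalty function gives a local solution, then holds as soon as the multiplier is unique at the point in question. The price is $2m$ auxiliary variables instead of one, data at two points instead of one, and three linear systems instead of one. We do not obtain second derivatives of $P$.

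The function has the form $P=G\circ T$. The function $G$ is the exponential smoothing of $\phi$ [1, 21], with a Kuhn–Tucker residual in the style of [13] as smoothing parameter. Multipliers are treated as variables, as in [2], and the smoothing vanishes at the solutions, as in [15]. The map $T$ removes the remaining nondifferentiability. Composition with a Newton-like correction is the idea of constraint dissolving [19], and our correction is a Levenberg–Marquardt step with a vanishing parameter, as in [9, 22]. The main new ingredient is the rule for this parameter. It makes $P$ continuously differentiable even where the rank of the active gradients changes, and it creates no stationary points.

Section 2 defines $P$ and Section 3 proves its differentiability. Stationary points and minimum points are studied in Sections 4 and 5, and an algorithm is given in Section 6.

## 2. Problem formulation and assumptions

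A prime denotes transposition, norms are Euclidean, and $\nabla g$ is the transposed Jacobian of a map $g$. Powers, real cube roots and minima of vectors are taken componentwise. We write $f:=(f_1,\dots,f_m)'$, $u:=(1,\dots,1)'\in\mathbb R^m$ and $\Sigma:=\{\lambda\ge0: u'\lambda=1\}$. Our only standing assumption, besides $f\in C^2$, is Assumption 1 of [3].

**Assumption 1.** There are points $x_a,x_b$ such that $\phi(x_b)<\phi(x_a)$ and $\mathscr C:=\{x:\phi(x)\le\phi(x_a)\}$ is compact.

A point $x$ is *critical* if its multiplier set

$$\Lambda(x):=\{\lambda\in\Sigma:\ \nabla f(x)\lambda=0,\ \lambda'f(x)=\phi(x)\}$$

is nonempty. Every local minimizer of $\phi$ is critical (see [3, Proposition 2.1]).

The variables of $P$ are $w=(x,\lambda,s)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m=\mathbb R^N$. Let

$$t(x,\lambda):=(\lambda'f(x))u-f(x),\qquad c(w):=s^3-t(x,\lambda),\qquad J:=\nabla c(w),\qquad B:=J'J,$$

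$$\Psi_0(\lambda):=(u'\lambda-1)^2+\|\min(0,\lambda)\|^2,\qquad \Psi_1(x,\lambda):=\|\nabla f(x)\lambda\|^2+\|\min(0,t(x,\lambda))\|^2 .$$

The map $c$ is $C^2$. The functions $\Psi_0,\Psi_1$ are $C^1$ and convex in $\lambda$. On bounded sets $\sqrt{\Psi_i}$ is Lipschitz continuous and $\|\nabla\Psi_i\|=O(\sqrt{\Psi_i})$. The set

$$Z:=\{w:\Psi_0=\Psi_1=0,\ c=0\}=\{(x,\lambda,s):\lambda\in\Lambda(x),\ s^3=\phi(x)u-f(x)\}$$

consists of the critical points together with their multipliers and slacks. We denote by $Z(x^*)$ the compact convex subset of $Z$ on which $x=x^*$.

We penalize the equation $c=0$ by the gap in Young's inequality,

$$D(w):=\sum_{i=1}^m\left(\tfrac14s_i^4-s_it_i+\tfrac34|t_i|^{4/3}\right).$$

**Proposition 2.1.** *The function $D$ is $C^1$ and nonnegative, and it vanishes if and only if $c=0$. With $\zeta:=s-t^{1/3}$ we have*

$$\nabla_sD=c,\qquad \|\nabla D-J\zeta\|\le5\|c\|,\qquad D\le c'\zeta,\qquad |\zeta_i|^3\le4|c_i|.\tag{3}$$

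**Proof.** As a function of $s$, $D$ is strictly convex, has gradient $c$ and vanishes at $s=t^{1/3}$. This gives the first assertions and $D\le c'\zeta$. With $a:=t_i^{1/3}$ we have $c_i=\zeta_i(s_i^2+s_ia+a^2)$, and the second factor is at least $\max(\frac34s_i^2,\frac14\zeta_i^2)$. Hence $|\zeta_i|^3\le4|c_i|$ and $3s_i^2|\zeta_i|\le4|c_i|$. Finally, the $(x,\lambda)$-components of $\nabla D-J\zeta$ are zero, and its $s_i$-component is $c_i-3s_i^2\zeta_i$. □

From now on $\varepsilon\in(0,1]$ is a parameter, which we omit from the notation. The function

$$\mu(w):=\Psi_0+\varepsilon\Psi_1+D$$

is $C^1$, vanishes on $Z$ and is positive elsewhere. We set

$$G(w):=\mu+\mu\log\sum_{i=1}^m\exp\big(f_i(x)/\mu\big)\quad(w\notin Z),\qquad G(w):=\phi(x)\quad(w\in Z).$$

Then

$$\phi(x)+\mu\le G(w)\le\phi(x)+(1+\log m)\mu,\tag{4}$$

so $G$ is continuous. For $w\notin Z$ let $\pi\in\Sigma$ have components proportional to $\exp(f_i(x)/\mu)$, and let $\eta:=-\sum_i\pi_i\log\pi_i\in[0,\log m]$. Then $G=\pi'f+(1+\eta)\mu$. Thus, outside $Z$, $G$ is $C^1$ and

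$$\nabla G=(\nabla f(x)\pi,\,0,\,0)+(1+\eta)\nabla\mu,\qquad 0\le\phi(x)-\pi'f(x)\le\mu\log m.\tag{5}$$

We now define $T$. For $j=0,1,\dots$ let

$$\tau_j:=4^{-2^j},\qquad\delta_j:=\varepsilon\tau_j,\qquad p_j:=(B+\tau_jI)^{-1}c,$$

$$e_j:=\|c\|^2+c'p_j=\|c\|^2+\|Jp_j\|^2+\tau_j\|p_j\|^2.\tag{6}$$

Note that $\tau_0=\frac14$, $\tau_{j+1}=\tau_j^2$ and $e_{j+1}\ge e_j$. For $e\ge0$ and $\delta>0$ define the piecewise quadratic functions

$$M(e,\delta):=\int_0^e\min[1,\max(0,2-a/\delta)]\,da,\qquad q_j(e):=M(e,\delta_j)-M(e,\delta_{j+1}).$$

We have $\min(e,\delta)\le M(e,\delta)\le\min(e,\frac32\delta)$. Each $q_j$ is $C^1$, with derivative in $[0,1]$. It equals $0$ for $e\le\delta_{j+1}$ and $\frac32(\delta_j-\delta_{j+1})$ for $e\ge2\delta_j$. Put

$$h:=\sum_{j\ge0}q_j(e_j),\qquad r:=\left[h+\|c\|^2+\|c\|^4+\varepsilon(\Psi_0+\Psi_1)\right]^{1/2},\qquad\nu:=r/\varepsilon .\tag{7}$$

The function $r$ vanishes exactly on $Z$. We let $T(w):=w$ on $Z$, and

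$$T(w):=w-Jp,\qquad p:=(B+\nu I)^{-1}c\qquad(w\notin Z).$$

The penalty function is

$$P(w):=G(T(w)).\tag{8}$$

The series in (7) can be summed in closed form.

**Proposition 2.2.** *If $c=0$, then $h=0$. Otherwise let $l$ be the least index with $2\delta_l\le\|c\|^2$. Then, omitting terms with negative index,*

$$h=q_{l-2}(e_{l-2})+q_{l-1}(e_{l-1})+\tfrac32\delta_l .$$

*In either case at most two of the numbers $\xi_j:=(dq_j/de)(e_j)$ are nonzero.*

**Proof.** If $c=0$, all $e_j$ vanish. In general $\|c\|^2\le e_j\le2\|c\|^2/\tau_j$. For $j\ge l$ this gives $e_j\ge2\delta_j$, so $\xi_j=0$ and these terms add up to $\frac32\delta_l$. For $j\le l-3$ we have $\|c\|^2<2\delta_{j+2}=2\varepsilon\tau_j^4$. Hence $e_j<4\varepsilon\tau_j^3\le\delta_{j+1}$, and $q_j(e_j)=\xi_j=0$. □

The index $l$ is obtained by rounding a double logarithm. An evaluation of $P$ therefore requires $f$ and $\nabla f$ at two points, elementary functions, and at most three positive definite systems of order $m$.

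The term $h$ is what distinguishes (7) from the customary rule $\nu=\|c\|$. To see why that rule is inadequate, apply it to the map $c(x)=(x_1,x_2^2)$. It gives $c_2(T(x))=x_2^2(2x_2^2+\nu)^2/(4x_2^2+\nu)^2$. The $x_1$-derivative of this function is zero for $x_2=0$ and is a positive constant for $x_1=x_2^2\ne0$, so $c\circ T$ is not $C^1$.

## 3. Differentiability of P

In the next two propositions $K$ is an arbitrary closed ball in $\mathbb R^N$. The letter $C$ and the symbol $O(\cdot)$ denote bounds that hold on $K$ and are independent of $w$ and of $\varepsilon\in(0,1]$.

**Proposition 3.1.** (i) *$\|T(w)-w\|\le\min(r(w),1)$ for all $w\in\mathbb R^N$.*

(ii) *$r(w)\le C\|w-w^*\|$ for $w\in K$ and $w^*\in Z\cap K$.*

(iii) *The function $r^2$ is $C^1$ on $\mathbb R^N$. For $w\in K\setminus Z$ there is a vector $b$ such that*

$$\nabla(r^2)=2b+O(\sqrt\varepsilon\,r),\qquad\|b\|\le Cr,\qquad b'Jp\ge0.$$

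**Proof.** With $e_{-1}:=0$ we have, for every $j\ge0$,

$$\min(e_j,\delta_j)\le h\le e_{j-1}+\tfrac32\delta_j.\tag{9}$$

Indeed, by monotonicity, $h\ge\sum_{i\ge j}q_i(e_j)=M(e_j,\delta_j)$. The terms of $h$ with $i<j$ add up to at most $M(e_{j-1},\delta_0)\le e_{j-1}$, and the others to at most $\frac32\delta_j$.

(i) Let $w\notin Z$. The singular value decomposition of $J$ gives $\|Jp\|\le\|c\|/(2\sqrt\nu)$. Since $\nu\ge r\ge\|c\|^2$, this is less than $1$. If $\nu\ge\frac14$, it is also at most $\|c\|\le r$. If $\nu<\frac14$, choose $j\ge1$ with $\tau_j\le\nu<\tau_{j-1}$. Then $\delta_j>\varepsilon\nu^2\ge r^2\ge h$, and (9) forces $e_j\le h$. Therefore $\|Jp\|^2\le c'p\le c'p_j\le e_j\le r^2$.

(ii) Let $\theta:=\|w-w^*\|>0$. By Taylor's formula,

$$c(w)=J'(w-w^*)+O(\theta^2).\tag{10}$$

As $\|(B+\tau_jI)^{-1/2}J'\|\le1$, we obtain $e_j\le C(\theta^2+\theta^4/\tau_j)$. Use the upper bound in (9) with the first $j$ such that $\tau_j<\theta^2$. This gives $h\le C\theta^2$. The other terms of $r^2$ are also $O(\theta^2)$.

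(iii) Let $H(a):=\sum_ia_i\nabla^2c_i(w)$ for $a\in\mathbb R^m$. Differentiation gives

$$\nabla e_j=2J(c+p_j)-2H(p_j)Jp_j .$$

If $\xi_j\ne0$, then $e_j<2\delta_j$. Hence $\|p_j\|^2\le2\varepsilon$ by (6), and $e_j\le2h$ by (9). For these $j$, (6) yields

$$\|J(c+p_j)\|\le C\sqrt{e_j},\qquad\|H(p_j)Jp_j\|\le C\sqrt{\varepsilon e_j}.$$

In particular, the gradient of $q_j(e_j)$ is $O(\sqrt{\delta_j})$ throughout $K$. The series for $h$ and the series of its gradients thus converge uniformly on every ball, and $r^2$ is $C^1$. Set

$$b:=JQc,\qquad Q:=(1+2\|c\|^2)I+\sum_j\xi_j\left[I+(B+\tau_jI)^{-1}\right].$$

At most two $\xi_j$ are nonzero, and $\varepsilon\nabla(\Psi_0+\Psi_1)=O(\sqrt\varepsilon\,r)$. This proves the first two relations. Finally, $b'Jp=c'QB(B+\nu I)^{-1}c\ge0$, because the three matrices commute and are positive semidefinite. □

By (i) and (iii), $T$ and $P$ are continuous on $\mathbb R^N$, and $T$ is $C^1$ outside $Z$. Hence $P$ is $C^1$ on the open set

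$$\Omega:=\{w:T(w)\notin Z\}\subseteq\mathbb R^N\setminus Z .$$

**Proposition 3.2.** *For $w\in K\setminus Z$ the Jacobian of $T$ has the form $\Pi W$, where $\Pi:=\nu(JJ'+\nu I)^{-1}$ and $\|W\|\le C$. There is an $\varepsilon_K>0$ such that, for $\varepsilon\le\varepsilon_K$ and $w\in K\setminus Z$, the matrix $W$ is nonsingular, $\|W^{-1}\|\le C$, and $w\in\Omega$.*

**Proof.** The step $d:=-Jp$ satisfies $c+J'd=\nu p$, and hence $J(c+J'd)+\nu d=0$. Let dots denote derivatives along a direction $\dot w$. Differentiating the last identity we get

$$(JJ'+\nu I)(\dot w+\dot d)=\nu\left[\dot w-\dot Jp-\nu^{-1}J\dot J'd+(\dot\nu/\nu)Jp\right]=:\nu W\dot w .$$

Here $\|p\|\le\|c\|/\nu\le\varepsilon$, $\|d\|/\nu\le\varepsilon$ and $\dot\nu/\nu=\nabla(r^2)'\dot w/(2r^2)$. Proposition 3.1 therefore gives

$$W=I+r^{-2}(Jp)b'+O(\sqrt\varepsilon),\qquad\|Jp\|\,\|b\|\le Cr^2.$$

The inverse of $I+r^{-2}(Jp)b'$ is $I-(Jp)b'/(r^2+b'Jp)$. It is bounded because $b'Jp\ge0$. The assertions on $W$ follow.

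Since $\|d\|\le1$, we also have

$$c(T(w))=\nu p+O(\|d\|^2),\tag{11}$$

and $\|d\|^2\le r\|J\|\,\|p\|\le C\varepsilon\nu\|p\|$. For small $\varepsilon$, $c(w)\ne0$ thus implies $c(T(w))\neq0$. If $c(w)=0$, then $T(w)=w\notin Z$. □

Next we examine $P$ near $Z$.

**Proposition 3.3.** *Let $x^*$ be a critical point and let $\varepsilon\in(0,1]$. There are $L,\rho>0$ such that, if $w^*\in Z(x^*)$ and $\theta:=\|w-w^*\|\le\rho$, then:*

(a) *$\|T(w)-w^*\|\le L\theta$;*

(b) *$|P(w)-\phi(x^*)|\le L\theta^2$;*

(c) *$\|\nabla P(w)\|\le L\theta$, provided that $w\in\Omega$.*

**Proof.** In this proof the constants may depend on $x^*$ and $\varepsilon$. Proposition 3.1 shows that $r$, $\nu$ and $T(w)-w$ are $O(\theta)$, which gives (a). Write $v:=T(w)$, and let $y$ be its $x$-component.

The matrix $J_*:=\nabla c(w^*)$ has the row blocks $\nabla f(x^*)$, $-f(x^*)u'$ and $3\,\mathrm{Diag}((s_i^*)^2)$. It is therefore the same for all $w^*\in Z(x^*)$. Since $J_*$ and $J_*J_*'$ have the same range, $J_*=J_*J_*'Y$ for some matrix $Y$. For $w\notin Z$ we have $\|\Pi\|\le1$ and $\|\Pi JJ'\|\le\nu$, so that

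$$\Pi J_*=\Pi JJ'Y+O(\theta)=O(\theta),\qquad \Pi J=O(\theta).\tag{12}$$

(b) For $w\notin Z$, the identity $\nu(B+\nu I)^{-1}J'=(\Pi J)'$, together with (10) and (12), gives $\nu p=O(\theta^2)$. By (11), $c(v)=O(\theta^2)$. This is trivially true for $w\in Z$ as well.

For $i\in I_A(x^*)$ we have $s_i^*=0$, so the value of $t_i=s_i^3-c_i$ at $v$ is $O(\theta^2)$. The numbers $f_i(y)$, $i\in I_A(x^*)$, thus differ from one another by $O(\theta^2)$. For small $\rho$ one of them is $\phi(y)$, and $\lambda^{*\prime}f(y)=\phi(x^*)+O(\theta^2)$ is a convex combination of them. Hence $\phi(y)=\phi(x^*)+O(\theta^2)$. By (a) and (3) we also have $\mu(v)=O(\theta^2)$, and (b) follows from (4).

(c) Let $\pi,\eta,\zeta$ be evaluated at $v$. The inequality in (5) gives $\pi_i=O(\theta^2)$ for $i\notin I_A(x^*)$. Using $u'(\pi-\lambda^*)=0$, $\nabla f(x^*)\lambda^*=0$ and $s_i^*\lambda_i^*=0$, we obtain

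$$(\nabla f(y)\pi,\,0,\,0)=J_*(\pi-\lambda^*)+O(\theta).$$

By (3), $\nabla\mu(v)=J_*\zeta+O(\theta)$. Thus

$$\nabla G(v)=J_*\left[\pi-\lambda^*+(1+\eta)\zeta\right]+O(\theta),$$

where the vector in brackets is bounded. By (12), $\nabla P(w)=W'\Pi\nabla G(v)=O(\theta)$. □

Define

$$\mathscr L_\varepsilon:=\{w\in\mathbb R^N:P(w)\le\phi(x_a)\},\qquad w_b:=\left(x_b,\ u/m,\ t(x_b,u/m)^{1/3}\right).$$

**Theorem 3.4.** (i) *The sets $\mathscr L_\varepsilon$, $\varepsilon\in(0,1]$, are compact and lie in the interior of a closed ball $K_0$ independent of $\varepsilon$.*

(ii) *There is an $\hat\varepsilon\in(0,1]$ such that, for all $\varepsilon\in(0,\hat\varepsilon]$, we have $w_b\in\mathscr L_\varepsilon$ and $P$ is continuously differentiable in the interior of $K_0$.*

**Proof.** (i) Let $w\in\mathscr L_\varepsilon$ and $T(w)=(y,\lambda,s)$. By (4), $y\in\mathscr C$, and at $T(w)$ we have $\Psi_0+D\le\phi(x_a)-\min\phi$. The bound on $\Psi_0$ bounds $\lambda$, and hence $t(y,\lambda)$. The bound on $D$ then bounds $s$. Since $\|w-T(w)\|\le1$, the sets $\mathscr L_\varepsilon$ are uniformly bounded. They are closed because $P$ is continuous.

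(ii) At $w_b$ we have $c=0$ and $\Psi_0=0$. So $T(w_b)=w_b$ and, by (4), $P(w_b)\le\phi(x_b)+O(\varepsilon)$. For $\varepsilon\le\varepsilon_{K_0}$, Proposition 3.2 gives $K_0\setminus Z\subseteq\Omega$. By Proposition 3.3(b), $P$ is differentiable with zero gradient at every point of $Z$. By Proposition 3.3(c), the gradient is continuous at those points of $Z$ that are interior to $K_0$. □

## 4. Stationary points of P

We first show that $G$ has no stationary points outside $Z$ in a given ball, if $\varepsilon$ is small. The idea is that at such a point $\lambda$ would minimize the residual, while $\pi$ would give a smaller one.

**Proposition 4.1.** *For every closed ball $K$ there is a constant $C$ such that, for all sufficiently small $\varepsilon$,*

$$\mu(w)^3\le C\|\nabla G(w)\|\qquad\text{for all } w\in K\setminus Z.$$

**Proof.** Let $g:=\|\nabla G(w)\|$ and $\Psi:=\Psi_0+\varepsilon\Psi_1$. Both $g$ and $\mu$ are bounded on $K\setminus Z$, uniformly in $\varepsilon$. The $s$-component of (5) gives $\|c\|\le g$, so (3) yields

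$$D\le Cg^{1/3},\qquad\|\nabla D\|\le Cg^{1/3}.$$

Since $\varepsilon\|\nabla\Psi_1\|\le C\sqrt\mu$, the other two components of (5) give

$$\|\nabla_\lambda\Psi(x,\lambda)\|\le Cg^{1/3},\qquad\|\nabla f(x)\pi\|\le C(g^{1/3}+\sqrt\mu).$$

Moreover $\Psi_0(\pi)=0$, and $t_i(x,\pi)\ge-\mu\log m$ by (5). Hence

$$\Psi(x,\pi)\le C\varepsilon(g^{2/3}+\mu+\mu^2)\le C(g^{1/3}+\varepsilon\mu).$$

By convexity of $\Psi$ in $\lambda$,

$$\mu=\Psi(x,\lambda)+D\le\Psi(x,\pi)+\nabla_\lambda\Psi(x,\lambda)'(\lambda-\pi)+D\le C(g^{1/3}+\varepsilon\mu).$$

The assertion follows when $C\varepsilon\le\frac12$. □

**Theorem 4.2.** *There is an $\varepsilon^*\in(0,\hat\varepsilon]$ such that, for all $\varepsilon\in(0,\varepsilon^*]$ and all $w=(x,\lambda,s)\in\mathscr L_\varepsilon$,*

$$\|\nabla P(w)\|\ge\varepsilon\,r(w)\,\mu(T(w))^3.\tag{13}$$

*Moreover, such a point $w$ is stationary for $P$ if and only if $x$ is a critical point of problem (1), $\lambda\in\Lambda(x)$ and $s^3=\phi(x)u-f(x)$. In that case $P(w)=\phi(x)$.*

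**Proof.** On $Z$ we have $\nabla P=0$, $r=0$ and $P=\phi$. Let $w\in\mathscr L_\varepsilon\setminus Z$ and let $\varepsilon$ be small. By Proposition 3.2, $T(w)\notin Z$ and $\|W^{-1}\|\le C$. The least eigenvalue of $\Pi$ is

$$\frac{\nu}{\nu+\|J\|^2}\ge\frac{r}{r+\|J\|^2}\ge\frac rC .$$

Apply Proposition 4.1 to the ball obtained by increasing the radius of $K_0$ by one. Then

$$\|\nabla P(w)\|=\|W'\Pi\nabla G(T(w))\|\ge r(w)\,\mu(T(w))^3/C>0,$$

with $C$ independent of $\varepsilon$. Both assertions follow. □

Every critical point $x^*\in\mathscr C$ is represented in Theorem 4.2, since $Z(x^*)\subseteq\mathscr L_\varepsilon$. The constants in its proof involve only $m$, the ball, and upper bounds on the $f_i$ and their first two derivatives. No lower bound on a singular value is used.

## 5. Minimum points of P

Let $\Gamma>0$ bound all the norms $\|\nabla^2f_i(x)\|$ at points within distance one of $\mathscr C$, and set

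$$\bar\varepsilon:=\min\left[\varepsilon^*,\ \frac1{4\Gamma(1+\log m)}\right].$$

**Theorem 5.1.** *For every $\varepsilon\in(0,\bar\varepsilon]$ we have $\min_{\mathbb R^N}P=\min_{\mathbb R^n}\phi$. The set of global minimizers of $P$ is the union of the sets $Z(x^*)$ over the global minimizers $x^*$ of $\phi$.*

**Proof.** By (4), $P\ge\min\phi$ everywhere. If $x^*$ minimizes $\phi$, equality holds on the nonempty set $Z(x^*)$. Conversely, a global minimizer $w=(x,\lambda,s)$ of $P$ belongs to $\mathscr L_\varepsilon$ and is stationary. By Theorem 4.2, $w\in Z(x)$ and $\phi(x)=P(w)=\min\phi$. □

If the $f_i$ are convex, it follows that for $\varepsilon\le\bar\varepsilon$ every stationary point of $P$ in $\mathscr L_\varepsilon$ is a global minimizer. In the general case we have the following result.

**Theorem 5.2.** *Let $\varepsilon\in(0,\bar\varepsilon]$.*

(a) *A critical point $x^*\in\mathscr C$ is a local minimizer of $\phi$ if and only if every point of $Z(x^*)$ is a local minimizer of $P$.*

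(b) *Let $w^*=(x^*,\lambda^*,s^*)\in\mathscr L_\varepsilon$ be a local minimizer of $P$. Then $x^*$ is critical and $P(w^*)=\phi(x^*)$. If $\Lambda(x^*)$ is a singleton, then $x^*$ is a local minimizer of $\phi$. This is the case if the vectors (2) are independent at $x^*$, or if $w^*$ is a strict local minimizer.*

**Proof.** (a) Necessity follows from $G(w)\ge\phi(x)$, because $T$ is continuous and fixes $Z$.

For sufficiency, suppose that $x_k\to x^*$ with $\phi(x_k)<\phi(x^*)$. Let $y_k$ minimize $\phi(y)+\Gamma\|y-x_k\|^2$ over the ball $\|y-x^*\|\le1$. For large $k$,

$$\phi(y_k)+\Gamma\|y_k-x_k\|^2\le\phi(x_k)<\phi(x^*).\tag{14}$$

For any $\lambda^*\in\Lambda(x^*)$ we also have $\phi(y_k)\ge\lambda^{*\prime}f(y_k)\ge\phi(x^*)-\frac12\Gamma\|y_k-x^*\|^2$. Thus $\|y_k-x_k\|^2\le\frac12\|y_k-x^*\|^2$, which implies $y_k\to x^*$.

Eventually $y_k$ is interior to the ball, so it is a critical point of the maximum of the functions $f_i+\Gamma\|\cdot-x_k\|^2$. Hence there is a $\lambda_k\in\Sigma$ with

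$$\lambda_k'f(y_k)=\phi(y_k),\qquad\nabla f(y_k)\lambda_k=2\Gamma(x_k-y_k).$$

Let $w_k:=(y_k,\lambda_k,t(y_k,\lambda_k)^{1/3})$. Then $c(w_k)=0$, $T(w_k)=w_k$ and $\mu(w_k)=4\varepsilon\Gamma^2\|y_k-x_k\|^2$. By (4), (14) and the choice of $\bar\varepsilon$, we get $P(w_k)<\phi(x^*)$. A subsequence of $\{w_k\}$ converges to a point of $Z(x^*)$, and that point is not a local minimizer of $P$.

(b) Theorem 4.2 gives $w^*\in Z(x^*)$ and $\phi(x^*)=P(w^*)\le\phi(x_a)$. If the multiplier is unique, then $Z(x^*)=\{w^*\}$ and (a) applies. Independence of the vectors (2) implies uniqueness. So does strictness, because $P$ is constant on the convex set $Z(x^*)$. □

The uniqueness condition in (b) cannot simply be dropped. Take $n=1$, $f(x)=(-x^2,-x^4,x^2-1)'$, $x^*=0$ and $\lambda^*=(1,0,0)'$. Near the corresponding point $w^*\in Z$ we have $G\ge-x^4+\varepsilon x^2\ge0$. So $w^*$ is a nonstrict local minimizer of $P$, although $\phi(x)=-x^4$ near $0$.

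## 6. A globally convergent algorithm

Inequality (13) can be tested at each iterate. It therefore provides an automatic rule for $\varepsilon$, in the manner of [3, 13]. We combine this rule with trial steps produced by an arbitrary map $\mathscr N:\mathbb R^{n+m}\to\mathbb R^{n+m}$, which represents a local method in the variables $z=(x,\lambda)$.

The *trial point* associated with $z$ is $\hat w:=(\hat z,\hat s)$, where $\hat z:=\mathscr N(z)$ and

$$\hat s_i:=t_i(\hat z)^{1/3}\ \text{ if }\ t_i(\hat z)>\|\hat z-z\|,\qquad\hat s_i:=0\ \text{ otherwise}.$$

This is an identification rule for the active functions, similar to those of [8].

**Algorithm model.**

*Data:* $\varepsilon=1$.

*Step 1.* Halve $\varepsilon$, if necessary, until $P(w_b)\le\phi(x_a)$. Set $k=0$ and $w_0=w_b$.

*Step 2.* Compute $v_k=(z_k,s_k):=T(w_k)$. If $\mu(v_k)=0$, stop. If (13) fails at $w_k$, halve $\varepsilon$ and go to Step 1.

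*Step 3.* Form the trial point $\hat w$ associated with $z_k$. If $P(\hat w)\le P(w_k)-\frac12\mu(v_k)$, set $w_{k+1}=\hat w$. Otherwise set $w_{k+1}=w_k-\alpha\nabla P(w_k)$, where $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ for which $P(w_{k+1})\le P(w_k)-\frac12\alpha\|\nabla P(w_k)\|^2$. Increase $k$ by one and go to Step 2.

The gradient is used only at points of $\Omega$, so all steps are well defined.

**Theorem 6.1.** *The parameter $\varepsilon$ is halved only finitely often. For its final value, either the algorithm stops with $v_k\in Z$, or $\{v_k\}$ is bounded and all its limit points belong to $Z$.*

**Proof.** The iterates lie in $\mathscr L_\varepsilon$. By Theorems 3.4 and 4.2, no halving occurs once $\varepsilon\le\varepsilon^*$.

Suppose that the final run is infinite. The sequences $\{w_k\}$ and $\{v_k\}$ are bounded, and $P(w_k)$ decreases to a finite limit. If $\{v_k\}$ had a limit point outside $Z$, a subsequence of $\{w_k\}$ would converge to some $\bar w\in\Omega$. Passing to the limit in (13) gives $\nabla P(\bar w)\ne0$. Since $\nabla P$ is continuous near $\bar w$, the line search produces step lengths bounded away from zero near $\bar w$. Along the subsequence $\mu(v_k)$ is also bounded away from zero. Either kind of step then reduces $P$ by a fixed amount infinitely often, which is impossible. □

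The quadratic estimate in Proposition 3.3(b) prevents the Maratos effect, also at degenerate solutions.

**Theorem 6.2.** *Suppose that the final run is infinite, and let $z^*=(x^*,\lambda^*)$ be a limit point of $\{z_k\}$. Let $\sigma(z)$ be the distance from $z$ to $\{x^*\}\times\Lambda(x^*)$. Assume that:*

(i) *$\phi(x)\ge\phi(x^*)+\gamma\|x-x^*\|^2$ near $x^*$, for some $\gamma>0$;*

(ii) *$\|\mathscr N(z)-z\|=O(\sigma(z))$ and $\sigma(\mathscr N(z))=o(\sigma(z))$ as $z\to z^*$.*

*Then the trial point is accepted for all large $k$, and $z_k\to z^*$ Q-superlinearly.*

**Proof.** The parameter is fixed, and constants may depend on it. Let $z_k=(y,\lambda)$ be close to $z^*$, and put $\sigma:=\sigma(z_k)$ and $\hat\sigma:=\sigma(\hat z)$.

We have $t(\hat z)=\phi(x^*)u-f(x^*)+O(\hat\sigma)$ and $\sigma-\hat\sigma\le\|\hat z-z_k\|\le C\sigma$. Since $\hat\sigma=o(\sigma)$, the rule gives $\hat s_i=0$ exactly for $i\in I_A(x^*)$. So the distance from $\hat w$ to $Z(x^*)$ is $O(\hat\sigma)$. Proposition 3.3(b), which holds for every $\varepsilon\in(0,1]$, gives

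$$P(\hat w)-\phi(x^*)=o(\sigma^2).$$

By Hoffman's lemma [14], the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear relations. Applied to $\Lambda(x^*)$, it yields

$$\operatorname{dist}(\lambda,\Lambda(x^*))^2\le C\left[\Psi_0(\lambda)+\Psi_1(x^*,\lambda)\right]\le C\left[\mu(v_k)+\|y-x^*\|^2\right].$$

Hence, by (4) and (i),

$$P(w_k)-\tfrac12\mu(v_k)-\phi(x^*)\ge\gamma\|y-x^*\|^2+\tfrac12\mu(v_k)\ge\sigma^2/C .$$

The trial point is therefore accepted. Proposition 3.3(a) then gives

$$\sigma(z_{k+1})\le C\hat\sigma\le\tfrac12\sigma(z_k),\qquad\|z_{k+1}-z_k\|\le C\sigma(z_k).$$

By induction, once $z_k$ is close enough to $z^*$, all later iterates stay within $2C\sigma(z_k)$ of $z_k$ and satisfy the same estimates. The sequence thus converges, necessarily to $z^*$, and $\sigma(z_k)\le\|z_k-z^*\|\le2C\sigma(z_k)$. Since $\sigma(z_{k+1})=o(\sigma(z_k))$, the rate is Q-superlinear. □

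Condition (ii) is a hypothesis on the local method. Estimates of this form underlie the theory of stabilized sequential quadratic programming [10, 18], for which other globalizations are known [12]. The point of Theorem 6.2 is that such steps pass a monotone descent test on $P$ without linear independence or strict complementarity.

## 7. Conclusions

Under Assumption 1 alone, a finite minimax problem with $C^2$ data can be solved by minimizing an explicit function that, for small $\varepsilon$, is continuously differentiable around a compact level set and has no spurious stationary points in it.

Three limitations remain. When multipliers are not unique, a nonstrict local minimizer of $P$ may correspond to a critical point that is not a local solution. The gradient satisfies a Lipschitz estimate relative to each stationary point, but we have not proved that it is locally Lipschitz continuous, nor any counterpart of the results on the Hessian in [3, Theorems 4.4 and 4.5]. Finally, the function has not been tested numerically.
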